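# The Width of Convex Neural Networks with Several Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex neural network with one output can reach its global optimum with about as many hidden units as there are training examples. We ask how many units are needed when there are several outputs and a cost within a factor $\rho\ge1$ of the optimum is acceptable. We consider $n$ examples in fixed dimension $d\ge3$, $n_o$ outputs, sign units, and an entrywise $L^1$ penalty on the output weights. For every non-negative loss, $O(n+\min\{n\,n_o/\rho^2,\ n^d/\rho^{2d-2}\})$ units suffice. For the quadratic loss, we construct training sets with real targets that require this many units, up to a power of $\log n$, even though the units may be chosen after seeing the targets.

## 1 Introduction

Our aim is to determine how far the sparsity of convex neural networks (NNs) extends beyond a single output. With the hinge loss and an $L^1$ penalty, $n+1$ hidden units suffice to reach the global optimum on $n$ examples (Bengio et al., 2005). The same paper extends its training criterion to $n_o$ outputs. That criterion separates over the outputs, so about $n\,n_o$ units suffice.

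One could hope for far fewer. Half-spaces in low dimension are strongly correlated, $n$ of them can already fit any targets, and exact optimality is seldom required. We show that for sign units in fixed dimension $d\ge3$ and the quadratic loss, **the worst-case width needed to come within a factor $\rho$ of the optimal cost is**

$$n+\min\Big\{\frac{n\,n_o}{\rho^2},\ \frac{n^d}{\rho^{2d-2}}\Big\},\tag{1}$$

up to a power of $\log n$. Thus for constant $\rho$, **the outputs may be unable to share hidden units**: each one requires nearly $n$ new units, until the width reaches the order $n^d$ of the total number of distinct units. A width nearly linear in $n$ can be guaranteed only when $\rho$ is at least about $\min\{\sqrt{n_o},\sqrt n\}$.

**Convex NNs, Spanners, and Sparse Approximation**

A hidden unit is a function $h(x)=\mathrm{sign}(v\cdot(x,1))$ on $\mathbb R^d$, with $\mathrm{sign}(0)=1$. The outputs are $\hat y_j=\sum_h w_{jh}h$, and the cost is

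$$C(w)=\sum_{j=1}^{n_o}\sum_{i=1}^n Q(\hat y_j(x_i),y_{ij})+\lambda\sum_{j,h}|w_{jh}|.$$

Its infimum is denoted $C^*$.

Single-output sparsity was developed further in (Rosset et al., 2007; Bach, 2017). In (Ergen et al., 2023), threshold networks are trained by a Lasso over all $O(n^d)$ distinct units. For several outputs, (Shenouda et al., 2024) bound the width of exact minimizers from above under a different penalty, the Euclidean norm of each unit's outgoing weights, which encourages sharing. Multiplicative approximation with few activation patterns is proved in (Kim and Pilanci, 2024), for ReLU units on Gaussian inputs with $d$ proportional to $n$. The rates of (Barron, 1993; Siegel and Xu, 2024) concern additive error for a single function.

The closest results concern volumetric spanners (Hazan and Karnin, 2016; Bhaskara, Mahabadi and Vakilian, 2023). They give width $O(n)$ at $\rho=O(\sqrt n)$. The latter paper also proves a nearly matching lower bound for nearly orthogonal vectors, which are not required to be half-spaces. We know of no earlier lower bound of the form (1) for half-spaces in fixed dimension, even for constant $\rho$.

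Our upper bound combines these spanners with Maurey's sampling argument (Pisier, 1981) and with cuttings (Chazelle and Friedman, 1990). The lower bound is the main contribution. It borrows ridge expansions (Candès, 1999), the correction of sampling errors by fresh samples (Gross, 2011), collision counting from sparse recovery (Berinde et al., 2008), and subsampling in the manner of (Clarkson and Shor, 1989).

## 2 Core Ideas

Only the values of a unit on the training inputs matter. The question is therefore how much $L^1$ norm is needed to express the targets with a given set of sign vectors.

**Definition 2.1.** *For distinct inputs $x_1,\dots,x_n$, let $\mathcal H\subset\{\pm1\}^n$ be the set of vectors $(h(x_i))_i$ produced by hidden units. For $G\subset\mathcal H$ and $y\in\mathbb R^n$, let*
$$\|y\|_G=\inf\Big\{\sum_{g\in G}|c_g| : y=\sum_{g\in G}c_g\,g\Big\}.$$

It helps to regard units as points and inputs as hyperplanes. A hyperplane $\{z\in\mathbb R^d:\omega\cdot z=s\}$ with $\omega_d\ne0$ corresponds to the input $x=(\omega_1,\dots,\omega_{d-1},s)/\omega_d$. A point $z$ off the $n$ hyperplanes corresponds to the unit

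$$h_z(x)=\mathrm{sign}(z_1x_1+\dots+z_{d-1}x_{d-1}+z_d-x_d)=\mathrm{sign}(\omega_d)\,\mathrm{sign}(\omega\cdot z-s).\tag{2}$$

A small perturbation of $v$ shows that every element of $\mathcal H$ equals some $\pm h_z$. In particular $|\mathcal H|=O(n^d)$.

The next lemma is known. Its proof is the exchange argument of (Bhaskara, Mahabadi and Vakilian, 2023).

**Lemma 2.2.** *Let a finite set $V$ span a space of dimension $k$. There are $v_1,\dots,v_{2k}\in V$ and a linear map $c$ such that $y=\sum_ic_i(y)v_i$ on this space and $\|c(v)\|_2\le1$ for all $v\in V$.*

*Proof.* Choose the $v_i$, with repetitions allowed, to maximize the determinant of $M=\sum_iv_iv_i^\top$ on the span. Put $c_i(y)=v_i^\top M^{-1}y$ and $l(y)=y^\top M^{-1}y=\|c(y)\|_2^2$. Since $\sum_il(v_i)=k$, some $l(v_i)$ is at most $1/2$. Replacing that $v_i$ by $v$ multiplies the determinant by $(1-l(v_i))(1+l(v))+c_i(v)^2$. This factor is at most 1, so $l(v)\le1$. $\square$

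For the lower bound, each target will be a signed average of about $n/\rho^2$ random units. Given a small set $G$, we attach to most candidate units a linear form that equals 1 on that unit and is at most about $1/\rho$ on $G$. **At each element of $G$, the mean square of these forms is only about $1/n$.** We can therefore add $n/\rho^2$ of them with random signs and remain about $1/\rho$ on $G$, which shows that the target is expensive for $G$. The upper bound then yields enough concentration to treat all sets $G$ at once, including those selected from the targets.

The forms are hard to build because $G$ may also depend on the inputs. Where $G$ is crowded, we cancel sampling noise with corrections prepared in advance. Elsewhere, thin slabs force any linear relation among units to cancel locally.

## 3 Sufficient Number of Hidden Neurons

Fix $\rho\ge1$. If $\rho<2$, we can use all of $\mathcal H$. Alternatively, a basic solution of the linear program defining $\|\hat y_j\|_{\mathcal H}$ uses at most $n$ units per output. If $\rho\ge\sqrt{2n}$, Lemma 2.2 gives a set $G$ of at most $2n$ units with $\|h\|_G\le\rho$ on $\mathcal H$. So assume $2\le\rho<\sqrt{2n}$.

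For the first term of the minimum in (1), apply Lemma 2.2 to $\mathcal H$. Normalize an output $\hat y=\sum_hw_hh$ so that $\|w\|_1=1$. Let $\bar y$ be the average of $T=\lceil 8n/\rho^2\rceil$ independent vectors, each equal to $\mathrm{sign}(w_h)h$ with probability $|w_h|$. Then $\mathbb E\|c(\hat y-\bar y)\|_2^2\le1/T$. For some outcome, $\hat y$ is thus a combination of the $T$ sampled units and the $2n$ common ones, with $L^1$ norm at most $1+\sqrt{2n/T}\le\rho$. Doing this for every output uses $2n+n_oT$ units.

For the second term, put $k=\lfloor\rho^2/2\rfloor-1$. By the cutting theorem (Chazelle and Friedman, 1990), $\mathbb R^d$ can be divided into $O((n/k)^d)$ simplices, possibly unbounded, whose interiors are each crossed by at most $k$ of the $n$ hyperplanes. Within one interior, the vectors $h_z$ agree outside $k$ coordinates, so they span dimension at most $k+1$. Lemma 2.2 expresses them all through $2(k+1)$ of them, with $L^1$ norm at most $\sqrt{2(k+1)}\le\rho$. Every cell of the arrangement meets such an interior, so $O(n^d/k^{d-1})$ units suffice in total.

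We have proved the following.

**Theorem 3.1.** *Fix $d\ge2$ and let $\rho\ge1$. Any NN can be replaced by one with $O(n+\min\{n\,n_o/\rho^2,n^d/\rho^{2d-2}\})$ units, the same training outputs, and at most $\rho$ times the penalty. If $Q\ge0$, its cost is at most $\rho$ times the original cost. Moreover, there is a set $G$ of $O(n+n^d/\rho^{2d-2})$ units with $\|h\|_G\le\rho$ for all $h\in\mathcal H$.*

## 4 Necessary Number of Hidden Neurons

**Theorem 4.1.** *For each $d\ge3$ there are $n_0$ and $\Gamma$ with the following property. For all $n\ge n_0$, $n_o\ge1$, $\rho\ge1$ and $\lambda>0$, there are $n$ examples in $\mathbb R^d\times\mathbb R^{n_o}$ on which, for the quadratic loss, every NN with sign units and cost at most $\rho C^*$ has at least*
$$\max\Big\{n,\ (\ln n)^{-\Gamma}\min\Big\{\frac{n\,n_o}{\rho^2},\frac{n^d}{\rho^{2d-2}}\Big\}\Big\}$$
*hidden units.*

The bound $n$ is easy. Sort distinct inputs along a generic direction. This gives a *chain* of $n+1$ units whose consecutive differences are twice the coordinate vectors. Hence $\|y\|_G\le\|y\|_1$ whenever $G$ contains the chain. Take a target outside all proper subspaces spanned by elements of $\mathcal H$, and scale it up. The optimum grows at most linearly with the scale, whereas the cost with fewer than $n$ units grows quadratically.

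For the other bound, put $\ell=\ln n$ and take $n$ large. We write $A\lesssim B$ for $A=O(B)$, and $A\lessapprox B$ for $A\le\ell^{O(1)}B$. The implied constants depend only on $d$, and not on the large constant $K$ that we fix at the end.

Let $P$ be the least power of two with $P^{d/2}\ge\rho\ell^K$. Define $\tau$ and powers of two $N,W$ by

$$\tau=P^{-d/2},\qquad \ell^{16}P^{d-1}\le N<2\ell^{16}P^{d-1},\qquad \frac n{2N\ell^3}<W\le\frac n{N\ell^3}.$$

If $W^d<n\ell^2$, then $n^d/\rho^{2d-2}$ is at most $n$ times a power of $\ell$, and the bound $n$ suffices. We therefore assume $W^d\ge n\ell^2$. This implies

$$P\le W,\qquad P^d\le NW\le n\le W^d.$$

Put $\mu=2\lfloor(d-1)/2\rfloor\in\{d-2,d-1\}$. Let $\chi$ be the function on $\mathbb R$ with Fourier transform $\hat\chi(r)=\sin^{\mu+1}(r)/r$. Up to sign it is the $\mu$-th derivative of a B-spline, and it is a compactly supported step function with $\mu+2$ jumps.

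A *sample* consists of $2C_1NW$ independent uniform pairs $(\omega,s)\in\mathbb S^{d-1}\times[-C_1W,C_1W]$, where $C_1$ is a large integer depending on $d$. Its intensity is $N\,d\omega\,ds$, with $d\omega$ the uniform probability measure. The scales $t,L,R$ below are powers of two, at least 1.

---

**Construction of the training set**

**(1)** For $0\le j\le J=\lceil\ell\rceil$ and $t\le P$, draw a sample $\Xi_{j,t}$. Each pair defines a *gadget* $z\mapsto\chi(t(\omega\cdot z-s))$.

**(2)** For $L\le P$, draw a sample $\Sigma_L$. Each pair defines a *slab* $\{z:|\omega\cdot z-s|\le L/N\}$.

**(3)** Collect the $O(\ell^2NW)$ hyperplanes on which a gadget jumps or which bound a slab. Add generic hyperplanes until there are $n$. These are the inputs.

**(4)** Let $\Omega=\{1,\dots,W\}^d$ and $T=W/P$. For each output $j$, draw independent uniform signs $\varepsilon_{ij}$ and points $z_{ij}\in\Omega$. Its target vector is $n\lambda Y_j$, where $Y_j=\frac1T\sum_{i=1}^T\varepsilon_{ij}h_{z_{ij}}$.

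---

Almost surely the inputs are distinct and no hyperplane meets $\Omega$. By (2), each gadget and each slab indicator is a linear function of $h_z$ away from the hyperplanes.

**Proposition 4.2.** *For $K$ large enough, some outcome of steps (1)–(3) has the following property. For every $G\subset\mathcal H$ with $|G|\le2W^d/\ell$, there are linear forms $(\Phi_z)_{z\in\Omega}$ on $\mathbb R^n$ such that $\Phi_z(h_z)=1$ for at least half of the points $z$, $\Phi_z=0$ for the others, and, for all $g\in G$,*
$$\max_z|\Phi_z(g)|\lessapprox\tau,\qquad \frac1{|\Omega|}\sum_z\Phi_z(g)^2\lessapprox\frac{\tau^2}T.$$

*Proof of Theorem 4.1.* Fix such inputs. Put $\rho_1=(N\ell^4)^{d/(2d-2)}\lessapprox1/\tau$. By Theorem 3.1, there is a set $G_0$ of at most $W^d/\ell$ units that contains the chain and satisfies $\|h\|_{G_0}\le\rho_1$ on $\mathcal H$.

Fix $G\supset G_0$ with $|G|\le2W^d/\ell$. For one target $Y=\frac1T\sum_i\varepsilon_ih_{z_i}$, put $\Phi=\sum_i\varepsilon_i\Phi_{z_i}$. The cross terms have mean zero, so $\mathbb E\,\Phi(Y)\ge1/2$. Each $\Phi(g)$ is a sum of independent centered terms of size $\lessapprox\tau$ and total variance $\lessapprox\tau^2$. Bernstein's inequality and a union bound give $\mathbb E\max_{g\in G}\Phi(g)^2\lessapprox\tau^2$. Since $\|Y\|_G\le\rho_1$, Cauchy–Schwarz yields

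$$\tfrac14\le\mathbb E\|Y\|_G^2\cdot\mathbb E\max_{g\in G}\Phi(g)^2\lessapprox\rho_1\tau^2\,\mathbb E\|Y\|_G.$$

Thus $\mathbb E\|Y\|_G\ge2\ell^{-C_2}/\tau$ for some $C_2$ depending only on $d$.

Changing one pair $(\varepsilon_{ij},z_{ij})$ changes $\sum_j\|Y_j\|_G$ by at most $2\rho_1/T$. By McDiarmid's inequality,

$$\sum_j\|Y_j\|_G\ge n_o\ell^{-C_2}/\tau\tag{3}$$

fails with probability at most $\exp(-n_oT\ell^{-C_3})$, for another such constant $C_3$. Put

$$m=\big\lfloor\min\{n_oT\ell^{-C_3-2},\ W^d/\ell\}\big\rfloor.$$

At most $e^{(d+1)\ell m}$ sets $G$ can be obtained by adding $m$ or fewer units to $G_0$. Some choice of targets therefore satisfies (3) for all of them.

Since $\|Y_j\|_{\mathcal H}\le1$, we have $C^*\le n\lambda^2n_o$. Suppose that an NN with at most $m$ units has cost at most $\rho n\lambda^2n_o$. Let $G$ consist of its units and $G_0$. The penalty gives $\sum_j\|\hat y_j\|_G\le\rho n\lambda n_o$. The loss and Cauchy–Schwarz give

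$$\sum_j\|\hat y_j-n\lambda Y_j\|_G\le\sum_j\|\hat y_j-n\lambda Y_j\|_1\le\sqrt\rho\,n\lambda n_o.$$

Hence $\sum_j\|Y_j\|_G\le2\rho n_o$, which contradicts (3) once $K\ge C_2+1$. Finally, $T$ and $W^d$ are within powers of $\ell$ of $n/\rho^2$ and $n^d/\rho^{2d-2}$, respectively. $\square$

The rest of this section proves Proposition 4.2.

**Uniform Counting**

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider $M$ i.i.d. draws and a class of sets with shatter function $\Pi$, and put $\gamma=\ln(8\Pi(2M)/\delta)$. With probability at least $1-\delta$, every set in the class, with expected count $\bar m$, has count $\bar m+O(\sqrt{\bar m\gamma}+\gamma)$.

Let $c_*\ge1$ be a large constant depending on $d$. Call a gadget *near* $y$ if $|\omega\cdot y-s|\le2c_*$. A point has $n^{O(1)}$ possible positions relative to $O(n)$ hyperplanes. So for conditions involving $r$ points we may take $\gamma=O(r\ell)$ and $\delta=n^{-r}$. With probability $1-o(1)$, the following hold in all samples.

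- **(V1)** Every point lies in $O(L+\ell)$ slabs of $\Sigma_L$. Every point of norm at most $C_1W/2$ lies in $2L+O(\ell\sqrt L)$ of them.
- **(V2)** For all disjoint finite $Z^+,Z^-\subset\mathbb R^d$, the number of slabs of $\Sigma_L$ meeting both is
$$\lesssim\ \ell(|Z^+|+|Z^-|)+\sum_{g\in Z^+,\,g'\in Z^-}\frac{L^2}{N|g-g'|}.$$
- **(V3)** For every $y$, only $O(\ell)$ gadgets of a sample jump within distance $1/N$ of $y$. The number near $y$ is $O(N)$, and it is $O(\ell)$ if $|y|\ge n/2$.

In (V2) we used that a slab containing $g$ and $g'$ must have $|\omega\cdot(g-g')|\le2L/N$. This has probability $O(L/(N|g-g'|))$.

**Smooth Functions as Averages of Gadgets**

Write $\hat f(r)$ for the radial profile of the Fourier transform of a radial function $f$. Choose a real radial $S\in C_c^\infty(\mathbb R^d)$ such that

$$\hat S(r)=(\sin r/r)^{\mu+1}\hat\psi(r)=1+O(|r|^{d+1}),$$

where $\psi\in C_c^\infty$ is radial. To obtain $\psi$, apply a suitable polynomial in the Laplacian to a radial bump of integral 1. The support of $S$ is compact by the Paley–Wiener theorem.

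Let $S_t(z)=t^dS(tz)$ and $\varphi_1=\tilde\varphi_1=S$. For $t\ge2$, let $\varphi_t=S_t+S_{t/2}$ and $\tilde\varphi_t=S_t-S_{t/2}$. Then

$$\sum_{t\le P}\varphi_t*\tilde\varphi_t=S_P*S_P.\tag{4}$$

We take $c_*$ so large that $\chi$ is supported in $(-c_*,c_*)$, and $\varphi_t$, $\tilde\varphi_t$, $S_t*S_t$ in the open ball of radius $c_*/t$. Put $C_0=1+\sqrt d+c_*$ and take $C_1\ge8C_0$.

Define
$$\mathcal R_tq(z)=\iint q(\omega,s)\,\chi(t(\omega\cdot z-s))\,d\omega\,ds.$$
Let $f$ be one of $S$, $S+S_{1/2}$, $S*S$. Fourier inversion in polar coordinates gives $f=\mathcal R_1k$, where $k=k(s)$ and $\hat k(r)$ is a constant times $|r|^{d-1}\hat f(r)/\hat\chi(r)$. This is a Schwartz function multiplied by $|r|^{d-1-\mu}$, which is $1$ or $|r|$. Consequently

$$|k^{(i)}(s)|\lesssim(1+|s|)^{-2-i},\qquad 0\le i\le\mu.\tag{5}$$

We use the letter $k$ in all three cases. By scaling,

$$\varphi_t(\cdot-y)=\mathcal R_t\big[t^{d+1}k(t(s-\omega\cdot y))\big].\tag{6}$$

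Put $u(s)=(1+|s|)^{-1/2}$. A *label* is a pair $\kappa=(t,D)$, where $t\le P$ and $D\subset B(0,C_0P/t)$ is a dyadic cube of side $b\ge1/t$ with
$$\nu_\kappa:=t^db^{d-1}/N\le1.$$
There are $n^{O(1)}$ labels. The next lemma controls the coefficients needed to cancel one gadget on $D$ at scale $t$.

**Lemma 4.3.** *Let $\kappa=(t,D)$ be a label and let $t_0\ge1$. For $\xi=(\omega,s)$ and $\xi'=(\omega',s')$, put*
$$M(\xi,\xi')=t^{d+1}\int_Dk(t(s-\omega\cdot y))\,\big[\tilde\varphi_t*\chi_{\xi'}\big](y)\,dy,\qquad \chi_{\xi'}(y)=\chi(t_0(\omega'\cdot y-s')).$$
*Then*
$$\int u(s')^2M(\xi,\xi')^2\,d\xi'\lesssim\ell N\nu_\kappa\,u(s)^2,\qquad u(s')|M(\xi,\xi')|\lesssim N\sqrt{\nu_\kappa}\,u(s).$$

*Proof.* Write $\tilde\varphi_t=t^d\tilde\varphi(t\,\cdot)$. If $t_0\ge t$, the bracket equals $\theta(t(\omega'\cdot y-s'))$, where $\hat\theta(r)=\sin^{\mu+1}(rt/t_0)\hat{\tilde\varphi}(r)/r$. If $t_0<t$, treat the jumps of $\chi$ separately. The bracket is then a bounded combination of $\mu+2$ functions of the same form, with $\hat\theta(r)=\hat{\tilde\varphi}(r)/(\mathrm ir)$ and $s'$ shifted by $O(1)$. Such shifts change $u(s')$ by a bounded factor.

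It therefore suffices to treat one $\theta$. In both cases $\theta$ and its support are uniformly bounded, and

$$|\hat\theta(r)|+|r\hat\theta'(r)|\lesssim\min(|r|^\mu,|r|^{-1}).\tag{7}$$

Slice $D$ by the hyperplanes $\omega\cdot y=\sigma$. Then $M=t^{d+1}\int k(t(s-\sigma))I_\sigma\,d\sigma$, where
$$I_\sigma(\xi')=\int_{D\cap\{\omega\cdot y=\sigma\}}\theta(t(\omega'\cdot y-s'))\,dy.$$
Only $|\sigma|\le C_0P$ contributes. From (5) and $u(\sigma)\le u(s)(1+|s-\sigma|)^{1/2}$, we get $\int t|k(t(s-\sigma))|u(\sigma)\,d\sigma\lesssim u(s)$. By Minkowski's inequality it remains to show

$$\int u(s')^2I_\sigma^2\,d\xi'\lesssim\ell\,t^{-d}b^{d-1}u(\sigma)^2,\qquad u(s')|I_\sigma|\lesssim t^{-d}N\sqrt{\nu_\kappa}\,u(\sigma).\tag{8}$$

Let $\gamma$ be the angle between $\omega$ and $\omega'$.

*Second bound.* We always have $|I_\sigma|\lesssim b^{d-1}=t^{-d}N\nu_\kappa$. This suffices if $|\sigma|\lesssim1+|s'|$. Otherwise, any contributing $y$ satisfies $|\omega'\cdot y|\le|\sigma|/2$, which forces $\sin\gamma\ge|\sigma|/(4|y|)\gtrsim t|\sigma|/P$. Within the slice, the integrand is supported on a strip of width $O(1/(t\sin\gamma))$. Since $tb\lesssim P$,
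$$|I_\sigma|\lesssim\frac{b^{d-2}P}{t^2|\sigma|}\lesssim\frac{t^{-d}N}{|\sigma|}.$$
The geometric mean of the two estimates gives the claim.

*First bound.* Rotate so that $\omega$ is the last coordinate vector, and let $f$ be the indicator of the slice in $\mathbb R^{d-1}$. Write $\omega'=(e\sin\gamma,\cos\gamma)$ and $s'=v\sin\gamma+\sigma\cos\gamma$. Then $d\xi'$ is proportional to $\sin^{d-1}\gamma\,d\gamma\,de\,dv$, and
$$I_\sigma=V(e,v,t\sin\gamma),\qquad V(e,v,\alpha)=\int f(y)\,\theta(\alpha(e\cdot y-v))\,dy.$$

For dyadic $\delta\le1$ and every $v$,
$$\int_{\delta/2<\sin\gamma\le\delta}u(v\sin\gamma+\sigma\cos\gamma)^2\,d\gamma\lesssim\delta\,\ell\,u(\sigma)^2.$$
Indeed, if $\delta\le1/2$ and $\delta|v|\le|\sigma|/4$, the argument of $u$ has absolute value at least $|\sigma|/2$. Otherwise it has the form $H\sin(\gamma-\gamma_0)$ with $H\delta\ge|\sigma|/4$, and the integral is $O(\delta\ln(2+H\delta)/(1+H\delta))$.

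Put $V_1=\alpha\,\partial_\alpha V$, which is the transform $V$ with $\theta(x)$ replaced by $x\theta'(x)$. On each interval $[t\delta/2,t\delta]$ we have $\sup_\alpha V^2\lesssim\int(V^2+V_1^2)\,d\alpha/\alpha$. Summing over $\delta$, the integral in (8) is

$$\lesssim\ \ell\,u(\sigma)^2\,t^{-d}\int_0^\infty\alpha^{d-1}\iint(V^2+V_1^2)\,dv\,de\,d\alpha.$$

By Plancherel in $v$, the contribution of $V^2$ to the triple integral is a constant times
$$\iint|\hat f(re)|^2\int_0^\infty\alpha^{d-3}|\hat\theta(r/\alpha)|^2\,d\alpha\,dr\,de\ \lesssim\iint|\hat f(re)|^2|r|^{d-2}\,dr\,de\ \lesssim\ \|f\|_2^2\lesssim b^{d-1}.$$
Here we used (7) and $2\mu>d-2$. The same estimate holds for $V_1$. $\square$

**Resampling the Noise**

Fix $z\in\Omega$ and move the origin to $z$. This preserves $d\omega\,ds$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-C_1/4,C_1/4]$, and zero outside $[-C_1/2,C_1/2]$.

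We index functions by words $\pi$ of at most $J$ labels. Let $t_\pi$ be the scale of the last label. For the empty word, let $t_\emptyset=1$ and $p_\emptyset=k$, where $\mathcal R_1k=S*S$. Recursively, set

$$
\begin{aligned}
q_\pi(\omega,s)&=\zeta(s/W)\,p_\pi(\omega,s),\\
F_\pi(y)&=\frac1N\sum_{(\omega,s)\in\Xi_{|\pi|,t_\pi}}q_\pi(\omega,s)\,\chi(t_\pi(\omega\cdot y-s)),\\
E_\pi&=F_\pi-\mathcal R_{t_\pi}q_\pi,\qquad e_{\pi,t}=\tilde\varphi_t*E_\pi,\\
p_{\pi\kappa}(\omega,s)&=-t^{d+1}\int_Dk(t(s-\omega\cdot y))\,e_{\pi,t}(y)\,dy\qquad\text{for }\kappa=(t,D).
\end{aligned}
$$

Thus $E_\pi$ is the sampling noise of $F_\pi$. By (6), $p_{\pi\kappa}$ cancels one piece of it:

$$\mathcal R_tp_{\pi\kappa}=-\varphi_t*(1_De_{\pi,t}).\tag{9}$$

**None of these functions depends on $G$.**

Let $\Lambda_\emptyset$ be a constant with $|k|\le\Lambda_\emptyset u$, and put $\Lambda_{\pi\kappa}=\ell^4\sqrt{\nu_\kappa}\,\Lambda_\pi$. Write $\langle y\rangle=1+|y|$. Summing over the gadgets of all samples, define

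$$\beta_z(y)^2=\frac1{N\langle y\rangle}+\frac1n+\frac1{N^2}\sum_{\text{gadgets near }y}u(s)^2.$$

**Lemma 4.4.** *With probability $1-o(1)$, the following hold for all $z\in\Omega$, all words $\pi$, all $t\le P$, and all $y,y'$ with $|y-y'|\le c_*/t$:*

*(a)* $|q_\pi(\omega,s)|\le\Lambda_\pi u(s)$ *everywhere;*

*(b)* $|E_\pi(y)|\lessapprox\Lambda_\pi\big(\tau+(N\langle y\rangle)^{-1/2}\big)$ *and* $|E_\pi(y)-E_\pi(y')|\lessapprox\Lambda_\pi\big(\tau+(Nt\langle y\rangle)^{-1/2}\big)$;

*(c)* $|E_\pi(y)|\lessapprox\Lambda_\pi\beta_z(y)$.

*Proof.* Statement (a) holds for the empty word. Condition on the samples $\Xi_{j,t}$ with $j<|\pi|$, which determine $q_\pi$, and suppose that (a) holds for $\pi$. We first prove pointwise estimates, each failing with probability at most $n^{O(1)}e^{-\ell^3}$.

The value $p_{\pi\kappa}(\xi)$ is the centered sum of the independent terms $-q_\pi(\xi')M(\xi,\xi')/N$. By Lemma 4.3, these terms are $O(\Lambda_\pi\sqrt{\nu_\kappa}\,u(s))$, and their total variance is $O(\ell\Lambda_\pi^2\nu_\kappa u(s)^2)$. Bernstein's inequality gives $|p_{\pi\kappa}(\xi)|\lesssim\ell^3\sqrt{\nu_\kappa}\Lambda_\pi u(s)$. This is (a) for $\pi\kappa$, with a factor of order $\ell$ to spare.

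Now let $|y|\le2n$, so that $\int u(\omega\cdot y)^2d\omega\lesssim\ell/\langle y\rangle$. The terms of $F_\pi(y)$ are $O(\Lambda_\pi/N)$, and their total second moment is $O(\ell\Lambda_\pi^2/(N\langle y\rangle))$. Only gadgets jumping within $O(1/t)$ of $y$ contribute to $F_\pi(y)-F_\pi(y')$, which gains a factor $1/t$ in the second moment. Since $1/N\le\tau$, Bernstein's inequality gives (b).

For (c) we use a self-normalized bound of the type in (Bercu and Touati, 2008). Let $X_i$ be the terms of $F_\pi(y)/\Lambda_\pi$. Then
$$V:=\sum_i(X_i^2+\mathbb EX_i^2)\lesssim\ell\,\beta_z(y)^2.$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and Markov's inequality give, for each $\gamma>0$,
$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\frac{\ell^3}\gamma+\frac{\gamma V}2\Big)\le2e^{-\ell^3}.$$
Apply this to all dyadic $\gamma\in[1/n,n]$, and choose $\gamma$ within a factor 2 of $1/\beta_z(y)$.

There are $e^{O(\ell^2)}$ pairs $(z,\pi)$. The estimates therefore hold simultaneously on any fixed nets of size $n^{O(1)}$. A net suffices for (a), because only $|s|\le C_1W$ matters and $p_{\pi\kappa}/\Lambda_\pi$ is $n^{O(1)}$-Lipschitz.

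For (b) and (c), use a $1/n$-net of $B(0,2n)$. By (V3), rounding $y$ to this net changes $O(\ell)$ terms of $F_\pi$, each by $O(\Lambda_\pi\min(\tau,\beta_z(y)))$. It changes $\mathcal R_{t_\pi}q_\pi$ by $O(\Lambda_\pi/n)$.

Finally, if $|y|\ge n$, then $F_\pi(y)$ has only $O(\ell)$ non-zero terms, each of the size just given. Also
$$|\mathcal R_{t_\pi}q_\pi(y)|\lesssim\Lambda_\pi\int u(\omega\cdot y)\,d\omega\lesssim\Lambda_\pi n^{-1/2}\le\Lambda_\pi\min(\tau,\beta_z(y)).$$
This proves (b) and (c) for the remaining points. $\square$

From now on, fix an outcome satisfying (V1)–(V3) and Lemma 4.4.

**Cancellation Outside Crowded Cubes**

Let $|G|\le2W^d/\ell$. Signs of units do not matter, so we use (2) to identify $G$ with a set of points off the hyperplanes. Call $z\in\Omega$ *isolated* if $|G\cap B(z,r)|\le(r/c_*)^d$ for every $r>0$.

At least half of $\Omega$ is isolated. To see this, choose a violating ball around every other point of $\Omega$, and extract disjoint balls whose triples cover those points. The triple of a violating ball $B$ contains $O(|G\cap B|)$ grid points. So only $O(|G|)$ points are not isolated.

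Fix an isolated $z$, move the origin there, and put $Z=G\cup\{0\}$. Then $|Z\cap B(0,r)|\lesssim r^d$ for $r\ge1$, and $S*S$ vanishes on $G$.

For $tR\le P$, call a dyadic cube of side $b\in[1/t,R]$ *$(t,R)$-crowded* if it meets $B(0,R)$ and more than $t^2bR^{d-1}$ points of $Z$ lie within distance $(c_*+1)b$ of it. For given $t,R,b$, these neighborhoods have bounded overlap and lie in $B(0,O(R))$. Hence there are $O(R/(t^2b))$ crowded cubes. Since $d\ge3$, each satisfies

$$\sqrt{t^db^{d-1}/N}\le\ell^{-8}\sqrt t\,(tb/P)^{(d-1)/2}\le\ell^{-8}\sqrt t\,b/R.$$

For each $t$, keep the maximal cubes among those that are $(t,R)$-crowded for some $R$. They are disjoint, and we call their union $U_t$. Let $\mathcal K$ be the set of resulting pairs $(t,D)$. Summing over $t,R,b$ gives $\sum_{\kappa\in\mathcal K}\sqrt{\nu_\kappa}\lesssim\ell^{-6}$. In particular, these pairs are labels, and

$$\sum_{\pi\in\mathcal K^j}\Lambda_\pi\lesssim2^{-j}.\tag{10}$$

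Call a point *exposed* to $z$ if it lies in $B(z,C_0P)$, or if, for some $L$, it lies in a slab of $\Sigma_L$ meeting $B(z,C_0P/L)$. A *relation* is a signed measure $a=\sum_{g\in Z}a_g\delta_g$ with $\sum_ga_gh_g=0$. It integrates every gadget and every slab indicator to zero. Write $\|a\|_{\rm ex}$ for the sum of $|a_g|$ over exposed points.

**Lemma 4.5.** *Let $a$ be a relation, let $tR\le P$, and put $A=\sqrt{P/(tR)}$. Then*
$$\int_{B(0,R)\setminus U_t}|\varphi_t*a|\ \lessapprox\ \|a\|_{\rm ex}/A.$$

*Proof.* Normalize $\|a\|_{\rm ex}=1$. The integral equals $\sum_ga_gf(g)$, where
$$f=\varphi_t*\big(1_{B(0,R)\setminus U_t}\,\mathrm{sign}(\varphi_t*a)\big).$$
This function is $O(1)$, is $O(t)$-Lipschitz, and is supported in $B(0,C_0R)$.

Take $L=A^2$, and let $\Delta$ range over the slabs of $\Sigma_L$ that meet this ball. They contain only exposed points, because $R\le P/L$. By (V1),

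$$2L\sum_ga_gf(g)=\sum_\Delta\sum_{g\in\Delta}a_gf(g)+O(\ell A).\tag{11}$$

It suffices to show that the double sum is $\lessapprox A$.

Let $Z'$ be the exposed part of $Z$. Give it the weights $\alpha_g=|a_g|+1/|Z'|$, whose total is 2. For a level $v$, split $Z'$ into
$$Z^-=\{f\le v\},\qquad Z^0=\{v<f\le v+1/A\},\qquad Z^+=\{f>v+1/A\}.$$
Since $a(\Delta)=0$, we have $\sum_{g\in\Delta}a_gf(g)=\int a(\Delta\cap\{f>v\})\,dv$, where $v$ ranges over an interval of length $O(1)$. For the same reason,
$$|a(\Delta\cap\{f>v\})|\le\alpha(\Delta\cap Z^0)+\min\{\alpha(\Delta\cap Z^+),\alpha(\Delta\cap Z^-)\}.$$
By (V1), the first term contributes $O((L+\ell)/A)\lessapprox A$ after summing over $\Delta$ and integrating over $v$.

For the second term, fix $v$ and $r\in(0,2]$. Keep each $g$ independently with probability $\min(1,\alpha_g/r)$. If the minimum above is at least $r$, then $\Delta$ contains kept points from both $Z^+$ and $Z^-$ with probability at least $(1-1/e)^2$. Apply (V2) to the kept points, take expectations, and integrate over $r$. Since $\int_0^2\min(1,\alpha_g/r)\,dr\lesssim\ell\alpha_g$, we obtain

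$$\sum_\Delta\min\{\alpha(\Delta\cap Z^+),\alpha(\Delta\cap Z^-)\}\lessapprox1+\frac{L^2}N\sum_{g\in Z^+,\,g'\in Z^-}\frac{\min(\alpha_g,\alpha_{g'})}{|g-g'|}.\tag{12}$$

Each pair in (12) is at distance $\gtrsim1/(tA)$, and $f$ is non-zero at one of its two points. Rename that point $g$.

If $|g-g'|>R$, bound the numerator by $\alpha_{g'}$. There are $O(R^d)$ choices of $g$, so these pairs contribute $O(R^{d-1})$ to the last sum.

Otherwise, bound the numerator by $\alpha_g$. The point $g$ is within $c_*/t$ of some $y\in B(0,R)\setminus U_t$, and no cube containing $y$ is $(t,R)$-crowded. Thus $|Z\cap B(g,b)|\le t^2bR^{d-1}$ for dyadic $b\in[1/t,R]$. Distances up to $1/t$ therefore contribute $O(At^2R^{d-1})$, and each further dyadic shell contributes $O(t^2R^{d-1})$.

The last sum in (12) is thus $\lessapprox At^2R^{d-1}$. Since $d\ge3$,
$$L^2t^2R^{d-1}=P^2R^{d-3}\le P^{d-1}\le N.$$
So (12) is $\lessapprox A$ for every $v$, as required. $\square$

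**Assembling the Linear Forms**

*Proof of Proposition 4.2.* For $z\in\Omega$, put $\eta_z(g)=\tau$ if $g$ is exposed to $z$, and $\eta_z(g)=\min(\tau,\beta_z(g))$ otherwise. Then $n^{-1/2}\le\eta_z(g)\le\tau$.

We first fix $g$ and average over $z$, in the original coordinates. A fraction $O(P/(LW))$ of $\Omega$ lies within $O(P/L)$ of a given hyperplane. By (V1), $g$ is therefore exposed to a fraction $\lessapprox P/W$ of $\Omega$. The averages of $(1+|g-z|)^{-1}$ and of $u(s-\omega\cdot z)^2$ are $O(\ell/W)$. By (V3), the average of $\beta_z(g)^2$ is then $\lessapprox1/(NW)\le\tau^2P/W$. Hence

$$\frac1{|\Omega|}\sum_z\eta_z(g)^2\lessapprox\tau^2/T.\tag{13}$$

Now put the origin at an isolated $z$. Suppose $h_z=\sum_{g\in G}c_gh_g$, and let $a=\delta_0-\sum_gc_g\delta_g$ be the corresponding relation. Let $F=\sum_\pi F_\pi$, summed over words of length at most $J$ with letters in $\mathcal K$. Then $\int F\,da=0$. By (9),

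$$F=S*S+\sum_{|\pi|<J}\Big(E_\pi-\sum_t\varphi_t*(1_{U_t}e_{\pi,t})\Big)+\sum_{|\pi|=J}E_\pi-\sum_\pi\mathcal R_{t_\pi}(p_\pi-q_\pi).\tag{14}$$

The first term integrates to the positive constant $\|S\|_2^2$. We show that the others integrate to $\lessapprox\sum_g|a_g|\eta_z(g)$.

The kernel $\tilde\varphi_t$ has integral zero for $t\ge2$, and $S_P*S_P$ has integral one. So Lemma 4.4(b) gives

$$|e_{\pi,t}(y)|\lessapprox\Lambda_\pi\big(\tau+(Nt\langle y\rangle)^{-1/2}\big),\qquad |E_\pi-S_P*S_P*E_\pi|\lessapprox\Lambda_\pi\tau.\tag{15}$$

*The cutoff terms.* Integrating by parts $\mu$ times gives $|\mathcal R_tq|\lesssim t^{-\mu-1}\sup|\partial_s^\mu q|$. On the support of $1-\zeta(s/W)$, we have $|s-\omega\cdot y|\gtrsim W$ for all $y\in D$. By (5) and $\mu\ge d-2$,
$$|\mathcal R_t(p_{\pi\kappa}-q_{\pi\kappa})|\lesssim t^{d-2-\mu}W^{-2-\mu}\int_D|e_{\pi,t}|\le W^{-d}\int_D|e_{\pi,t}|.$$
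The empty word contributes $O(W^{-d})$. For each $t$, the cubes are disjoint and lie in $B(0,C_0P)$. By (10) and (15), the last sum in (14) is everywhere $\lessapprox W^{-d}P^d\tau\le W^{-d/2}\le n^{-1/2}$.

*Points outside $B(0,C_0P)$.* There the terms containing $1_{U_t}$ vanish. By Lemma 4.4(b), (c) and (10), $\sum_\pi|E_\pi(g)|\lessapprox\min(\tau,\beta_z(g))\le\eta_z(g)$.

*Points inside $B(0,C_0P)$.* Let $a'$ be the restriction of $a$ to this ball, so that $\|a'\|_1\le\|a\|_{\rm ex}$. Words of length $J$ contribute $\lessapprox2^{-J}\|a'\|_1\le\tau\|a'\|_1$. For shorter words, (4) rewrites the parenthesis in (14) as
$$(E_\pi-S_P*S_P*E_\pi)+\sum_t\varphi_t*(1_{\mathbb R^d\setminus U_t}\,e_{\pi,t}).$$
The first part is bounded by (15). The term of scale $t$ contributes at most
$$\int_{\mathbb R^d\setminus U_t}|e_{\pi,t}|\,|\varphi_t*a'|.$$

On $|y|>P/t$ we have $|e_{\pi,t}|\lessapprox\Lambda_\pi\tau$, and $\|\varphi_t*a'\|_1\lesssim\|a'\|_1$. Divide the remaining region into the unit ball and dyadic shells of outer radius $R\le P/t$. On each of these, $\varphi_t*a'=\varphi_t*a$ and $|e_{\pi,t}|\lessapprox\Lambda_\pi\tau\sqrt{P/(tR)}$. Lemma 4.5 cancels the square root. Summing over $R$, $t$ and $\pi$, the total is $\lessapprox\tau\|a\|_{\rm ex}$.

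Altogether, $1\lessapprox\tau+\sum_g|c_g|\eta_z(g)$. Since $\tau\le\ell^{-K}$, the term $\tau$ can be absorbed when $K$ is large. Every representation of $h_z$ through $G$ therefore has weighted norm $\sum_g|c_g|\eta_z(g)\ge\ell^{-O(1)}$.

Linear programming duality gives a linear form with $\Phi_z(h_z)=1$ and $|\Phi_z(g)|\lessapprox\eta_z(g)$ on $G$. If $h_z$ has no such representation, take a form that equals 1 on $h_z$ and vanishes on $G$. Set $\Phi_z=0$ when $z$ is not isolated. The proposition now follows from $\eta_z\le\tau$ and (13). $\square$

## 5 Conclusion

For sign units, the entrywise $L^1$ penalty and the quadratic loss in fixed dimension $d\ge3$, we have determined the worst-case width of near-optimal convex NNs up to logarithmic factors, for every number of outputs and every approximation factor. **In the worst case, one of two simple strategies is best up to these factors**: sparsify each output separately around $O(n)$ common units, or build one dictionary from the inputs alone. In particular, the bound of order $\min\{n\,n_o,n^d\}$ for exact optimization cannot be improved by a power of $n$ even if any fixed multiple of the optimal cost is accepted.

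The lower bound uses specially constructed inputs and real targets. It does not cover the hinge loss with binary labels, and we have not optimized the power of $\log n$. Theorem 3.1 also holds in the plane, but our estimates for crowded cubes and for slab collisions both need $d\ge3$, so we leave open whether (1) is sharp for $d=2$.
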